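# On the Price of Exact Bounds in Outer Approximation for D.C. Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prismatic algorithm of Horst, Phong, Thoai and de Vries bounds a d.c. program by linear programs, whereas pure outer approximation minimizes exactly over the vertices of a polyhedron. We show that exact bounding makes the worst-case exponent of $1/\varepsilon$ quadratic in the dimension. For fixed $n\ge3$ and each small $\varepsilon$ we construct a problem over a simplex, with a smooth strongly convex part and a quadratic concave part, on which outer approximation generates $\Omega(\varepsilon^{-\lfloor n^2/4\rfloor/2})$ vertices. Arithmetic is exact and ties are broken by a fixed order. The prismatic algorithm with a regular bisection rule needs only $O(\varepsilon^{-n/2})$ linear programs. Our exponent is optimal up to a factor which tends to two. For a polyhedral variant, the same lower bound holds for the number of oracle calls made by any deterministic implementation of exact bounding.

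**Key words.** Global optimization, d.c. programming, outer approximation, prismatic partition, vertex enumeration, lower bounds

## 1. Introduction

We study the work needed to solve the problem

$$F^*=\min\{f(x)-g(x):x\in D\} \tag{P}$$

to accuracy $\varepsilon$, where $f,g$ are finite convex functions on $\mathbb R^n$ and $D$ is an $n$-simplex. The dimension is fixed, and $c$ denotes positive constants depending only on $n$.

Problem (P) amounts to minimizing the concave function $t-g(x)$ over the epigraph of $f$ on $D$. Pure outer approximation (cf. Hoffman (1981), Thieu *et al.* (1983)) starts from $P_0=\{(x,t):x\in D,\ t\ge t_0\}$, where $t_0\le\min_Df$, and proceeds as follows.

**(OA), iteration $k$.** Compute

$$\beta_k=\min\{t-g(x):(x,t)\in P_k\} \tag{1}$$

and a minimizing vertex $(x^{k+1},t_{k+1})$. Let $\alpha_k$ be the least value of $f-g$ at the points of $D$ examined so far, including $x^{k+1}$. Stop if $\alpha_k-\beta_k\le\varepsilon$. Otherwise take $s\in\partial f(x^{k+1})$ and obtain $P_{k+1}$ by adding the cut $t\ge f(x^{k+1})+\langle s,x-x^{k+1}\rangle$.

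When the Hessian of $g$ is a constant multiple of the identity, this is the scheme of Breiman and Cutler (1993). For recent polyhedral methods in d.c. programming, see Löhne and Wagner (2017) and Pirani and Ulus (2025).

Horst, Phong, Thoai and de Vries (1991) regarded the vertex computations behind (1) as the main obstacle. They kept the cuts, replaced (1) by weaker linear programming bounds on prisms, and compensated by branching. They proved convergence, but did not compare the worst-case costs. The most direct strengthening of their bound is to return to (1), which also makes branching unnecessary. We ask what this costs.

The number of iterations of (OA) is understood. Pirani (2026) proves the bound $O(\varepsilon^{-n/2})$ for smooth $f$, refines it by a curvature dimension, and expressly leaves aside the work inside (1). Polyhedra with many vertices are also well known (McMullen (1970), Avis *et al.* (1997)). However, (OA) makes only cuts deeper than $\varepsilon$. A polygon of bounded size admits $O(\varepsilon^{-1/2})$ such cuts, so the usual products of polygons give an exponent of only about $n/4$. Separation can in fact force low complexity, as Erickson (2005) showed for Delaunay triangulations in $\mathbb R^3$. In the related setting of polytope approximation, Arya *et al.* (2022) call the quadratic exponent obtained from McMullen's theorem very weak, and achieve a linear one by a different construction. We know of no earlier lower bound for (OA) whose exponent grows faster than linearly in $n$.

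Our purpose is to prove such a bound. Put

$$N(\varepsilon)=\varepsilon^{-\lfloor n^2/4\rfloor/2}.$$

For $n\ge3$ and small $\varepsilon$, Theorem 1 gives a uniformly smooth problem on which (OA), with a fixed order for ties, generates $cN(\varepsilon)$ vertices. None of them can be discarded by comparing its value with an incumbent. Theorem 2 gives a polyhedral problem on which no choice of vertices or subgradients helps. It also shows that a deterministic implementation with oracle access to $g$ needs $cN(\varepsilon)$ evaluations.

For comparison, Theorem 3 shows that the prismatic algorithm with a regular bisection rule has exponent at most $n/2$ for smooth $f$ and at most $n$ in general. It also bounds the vertex exponent of (OA) by $n\lceil n/2\rceil/2$. Thus the worst-case exponent of (OA) has order $n^2$. Its leading constant, which lies between $1/8$ and $1/4$, is not determined here. The instances depend on $\varepsilon$, and arithmetic is exact throughout.

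Section 2 outlines the construction and Section 3 develops its parts. Section 4 proves the theorems. The last section gives examples, including a consequence for Dudley's approximation of convex bodies.

## 2. Outline of the Construction

Write $x=(u,y)\in\mathbb R^{n-1}\times\mathbb R$ and let

$$\Sigma=\Big\{u\ge0:\sum_lu_l\le1\Big\},\qquad D=\{(yu,y):u\in\Sigma,\ 0\le y\le1\}.$$

Thus $D$ is a simplex with apex $0$ and opposite facet $\Sigma\times\{1\}$. We take $t_0=-4$.

Let $J$ consist of the positive integers among $n-1,n-3,\dots$. Then

$$\sum_{j\in J}j=\lfloor n^2/4\rfloor. \tag{2}$$

The *level* of $u\in\Sigma$ is the least $j\in J$ such that $u_l=0$ for all $l>j$.

The construction has three steps.

(a) We steer the iterates within the facet $y=1$, so that at least $c\varepsilon^{-j/2}$ of them have level $j$.

(b) We extend the corresponding cuts so that all pass through the origin of $\mathbb R^{n+1}$, and then tilt them slightly. Each level has two coordinates that the lower levels do not use. This lets us arrange that every choice of one cut from each level determines a nonempty face near the origin.

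(c) We interpolate the tilted cuts by a smooth strongly convex function.

The cuts are therefore deep at the facet, while they intersect near the apex. Smoothness is compatible with this because no cut has yet been made near the apex.

## 3. Basic Operations

Throughout this section,

$$0<\varepsilon\le(48n)^{-2},\qquad w=4\sqrt\varepsilon,\qquad \zeta=\varepsilon/100.$$

We fix a linear order on $D$, for instance the lexicographic one, for breaking ties.

### 3.1. THE RUN ON THE FACET

Define $q(u)=\sum_l(u_l^2-2wu_l)$ and $\Psi(u)=\sum_l\psi(u_l)$, where

$$\psi(s)=\begin{cases}s^2/2,&0\le s\le3w,\\ s^2-2ws+(6w-s)^2/6,&3w\le s\le6w,\\ s^2-2ws,&s\ge6w.\end{cases}$$

The function $\psi$ is continuously differentiable, with $\psi'(0)=0$. Its second derivative is $1$, $7/3$ and $2$ on the three intervals. Hence, for $u,v\in\Sigma$,

$$\tfrac12\|u-v\|^2\le\Psi(u)-\Psi(v)-\langle\nabla\Psi(v),u-v\rangle\le\tfrac76\|u-v\|^2. \tag{3}$$

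Moreover $\Psi\ge q$, with equality if every coordinate of $u$ is either $0$ or at least $6w$.

Start with $m_0\equiv-4$. For $k=1,2,\dots$, as long as $\min_\Sigma(m_{k-1}-q)<-4\varepsilon$, perform the following steps.

1. Let $u^k$ be the minimizer of $m_{k-1}-q$ for which $(u^k,1)$ comes first in the order. There are finitely many minimizers, since the function is piecewise strictly concave.

2. Let $j$ be the level of $u^k$. Obtain $a^k$ from $\nabla\Psi(u^k)$ by increasing each of its first $j$ coordinates, with $\|a^k-\nabla\Psi(u^k)\|\le\zeta$. Choose the increments so that the number
$$\tau_k=a^k_{j-1}/a^k_j\quad(j\ge2),\qquad \tau_k=a^k_1\quad(j=1)$$
differs from all earlier $\tau_i$.

3. Put $\lambda_k(u)=\Psi(u^k)+\langle a^k,u-u^k\rangle$ and $m_k=\max\{m_{k-1},\lambda_k\}$.

Note that $a^k_l>0$ for $l\le j$ and $a^k_l=0$ for $l>j$. Also $\|a^k\|\le7/3+\zeta$, and $-3\le\lambda_k\le2$ on $\Sigma$.

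LEMMA 1. *The process stops after a finite number $K$ of steps, and the points $u^k$ are at mutual distance at least $\sqrt\varepsilon$. For each $j\in J$, the set $A_j$ of indices $k$ for which $u^k$ has level $j$ satisfies $|A_j|\ge c\varepsilon^{-j/2}$.*

*Proof.* Let $i<k$ and $d=\|u^i-u^k\|$. The choice of $u^k$ gives

$$\lambda_i(u^k)<q(u^k)-4\varepsilon\le\Psi(u^k)-4\varepsilon.$$

By (3), $\frac76d^2+\zeta d>4\varepsilon$, so $d\ge\sqrt\varepsilon$. Hence the process is finite.

Next we show that

$$u^k_l=0\quad\text{or}\quad u^k_l\ge2w\qquad\text{for all }k,l. \tag{4}$$

Suppose $0<u^k_l<2w$, and replace this coordinate by $0$. The point stays in $\Sigma$ and $q$ increases strictly. The value of $m_{k-1}$ does not increase, because all $a^i$ are nonnegative. This contradicts minimality.

Now fix $j\in J$ and consider

$$\Sigma_j=\{u\in\Sigma:u_l\ge6w\ (l\le j),\ u_l=0\ (l>j)\}.$$

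For $u\in\Sigma_j$ we have $q(u)=\Psi(u)\ge0$. The stopping condition therefore gives an index $k$ with $\lambda_k(u)\ge\Psi(u)-4\varepsilon$. By (3), $d=\|u-u^k\|$ satisfies $d^2/2\le4\varepsilon+\zeta d$, and hence $d<w$. Thus $u^k_j>0$, while (4) forces $u^k_l=0$ for $l>j$. So $k\in A_j$.

It follows that $|A_j|$ balls of radius $w$ cover $\Sigma_j$. The $j$-dimensional volume of $\Sigma_j$ is $(1-6jw)^j/j!\ge2^{-j}/j!$, which proves the last assertion. □

### 3.2. TILTING THE CUTS

Put $b_k=\langle a^k,u^k\rangle-\Psi(u^k)$. For numbers $\eta_k$ still to be chosen, define

$$L_k(u,y)=\langle a^k,u\rangle-b_ky,\qquad \ell_k(u,y)=L_k(u,y)-\eta_k(1-y).$$

Then

$$\ell_k(yu,y)=y\lambda_k(u)-\eta_k(1-y). \tag{5}$$

In particular, the $\eta_k$ have no effect on the facet $y=1$. A *transversal* is a choice of one index from each $A_j$, $j\in J$.

The next proof stacks polygons of rapidly increasing size. This device comes from the deformed products of Amenta and Ziegler (1999). Here the slopes are prescribed, and only the offsets are free.

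LEMMA 2. *The numbers $\eta_k$ can be chosen with $|\eta_k|\le\zeta$ so that the following hold.*

(a) *At a point with $y<1$, at most $n+1$ of the $\ell_k$ take a common value.*

(b) *For every transversal there is a point of $D$ with $y\le\zeta$ at which all its members attain $\max_k\ell_k$.*

*Proof.* We first work on all of $\mathbb R^n$, with the functions $L_k-h_k$. For $k\in A_j$ let

$$h_k=a^k_j(\Lambda_j\tau_k^2+\xi_k)\quad(j\ge2),\qquad h_k=\Lambda_1\tau_k^2+\xi_k\quad(j=1).$$

Here $\xi\in[-1,1]^K$ is arbitrary. The numbers $\Lambda_j>0$ will be chosen in increasing order of $j$, independently of $\xi$ and of the transversal.

Given a transversal, we construct $u$ and $t$ such that $t\ge L_k(u,0)-h_k$ for all $k$, with equality for its members.

If $1\notin J$, put $t=0$. If $1\in J$ and $i$ is the chosen member of $A_1$, put $u_1=2\Lambda_1\tau_i$ and $t=\Lambda_1\tau_i^2-\xi_i$. For $k\in A_1$ we obtain

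$$t-L_k(u,0)+h_k=\Lambda_1(\tau_k-\tau_i)^2+\xi_k-\xi_i.$$

This vanishes for $k=i$, and is positive for $k\ne i$ if $\Lambda_1$ is large.

Now let $j\in J$, $j\ge2$, and suppose that $t,u_1,\dots,u_{j-2}$ have been defined. For $k\in A_j$ put

$$e_k=\xi_k+\Big(t-\sum_{l\le j-2}a^k_lu_l\Big)\Big/a^k_j.$$

These numbers are bounded uniformly over all transversals and all $\xi$, by a bound which does not involve $\Lambda_j$. If $i$ is the chosen member of $A_j$, set

$$u_{j-1}=2\Lambda_j\tau_i,\qquad u_j=e_i-\Lambda_j\tau_i^2.$$

For $k\in A_j$ this gives

$$\frac{t-L_k(u,0)+h_k}{a^k_j}=\Lambda_j(\tau_k-\tau_i)^2+e_k-e_i.$$

Again this vanishes for $k=i$, and is positive otherwise if $\Lambda_j$ is large. Functions of lower level do not involve $u_{j-1}$ or $u_j$. The induction therefore yields the required point.

Any $n+2$ of the linear forms $L_k(x)-t$ on $\mathbb R^{n+1}$ are dependent. If the corresponding functions $L_k-h_k$ agree at some point, their offsets satisfy a nontrivial linear equation. We choose $\xi$ outside the finitely many hyperplanes so obtained. Then no $n+2$ of the functions agree anywhere.

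It remains to move the constructed points into $D$. The cone $C=\{(u,y):u\ge0,\ \sum_lu_l\le y\}$ has interior points, so a translation by some $x^\circ$ carries these finitely many points into $C$. Set

$$\eta_k=\theta\,(h_k+L_k(x^\circ)),\qquad\theta>0.$$

The functions $L_k-\eta_k$ have the two properties just proved, with each constructed point $x$ replaced by $\tilde x=\theta(x+x^\circ)\in C$. For small $\theta$ we have $|\eta_k|\le\zeta$, and the last coordinate $\tilde y$ of each $\tilde x$ is at most $\zeta$. Finally, for $y<1$,

$$\ell_k(x)=(1-y)\Big(L_k\Big(\frac{x}{1-y}\Big)-\eta_k\Big).$$

This proves (a). It also proves (b), at the points $\tilde x/(1+\tilde y)\in D$. □

### 3.3. CONSTRUCTION OF THE OBJECTIVE FUNCTION

Let

$$g(u,y)=q(u)+y^2-y+2\varepsilon(1-y).$$

This is a quadratic function with Hessian $2I$, and

$$g(yu,y)=yq(u)+2\varepsilon(1-y)-y(1-y)(1+\|u\|^2). \tag{6}$$

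We use the interpolation theorem of Taylor *et al.* (2017). Finitely many values $f_i$ and gradients $s_i$, prescribed at points $x^i$, are attained by a convex function on $\mathbb R^n$ with $M$-Lipschitz gradient if and only if

$$f_i-f_k-\langle s_k,x^i-x^k\rangle\ge\frac{\|s_i-s_k\|^2}{2M}\qquad\text{for all }i,k. \tag{7}$$

LEMMA 3. *There is a function $f$ on $\mathbb R^n$ with the following properties.*

(a) *$f-\frac18\|\cdot\|^2$ is convex, and $\nabla f$ is $145$-Lipschitz.*

(b) *$\ell_k$ is the tangent of $f$ at $x^k=(u^k,1)$, for $k=1,\dots,K$.*

(c) *$f-g\ge-\varepsilon/4$ on $D$.*

*Proof.* Let $\delta=\frac25\sqrt\varepsilon$, so that $\zeta=\delta^2/16\le\delta/16$. Extend $u^1,\dots,u^K$ to a maximal subset of $\Sigma$ with mutual distances at least $\delta$. For each added point define $x^i,\lambda_i,b_i,\ell_i$ as before, using $a^i=\nabla\Psi(u^i)$ and $\eta_i=0$.

Consider two points of this set at distance $d$. By (3),

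$$\ell_i(x^i)-\ell_k(x^i)\ge\tfrac12d^2-\zeta d\ge\tfrac14d^2. \tag{8}$$

Both $\nabla\Psi$ and $u\mapsto\langle\nabla\Psi(u),u\rangle-\Psi(u)$ are $\frac73$-Lipschitz on $\Sigma$. For the second function this follows from its piecewise partial derivatives $u_l\psi''(u_l)$. Since $\nabla\ell_i=(a^i,\eta_i-b_i)$, we get

$$\|\nabla\ell_i-\nabla\ell_k\|\le\tfrac{14}3d+6\zeta\le\tfrac{11}2d. \tag{9}$$

Subtract the values and gradients of $\frac18\|x\|^2$ from the data $\ell_i(x^i)$, $\nabla\ell_i$. For the resulting data, the left side of (7) is at least $d^2/8$, and the gradients differ by at most $6d$. So (7) holds with $M=144$. Adding $\frac18\|x\|^2$ to the interpolant gives (a) and (b).

For (c), let $x=(yu,y)\in D$, and choose a point $u^i$ of the extended set within $\delta$ of $u$. Strong convexity, (5) and (3) give

$$f(x)\ge\ell_i(x)+\tfrac18(1-y)^2\ge y\Psi(u)-\tfrac76\delta^2-2\zeta+\tfrac18(1-y)^2.$$

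By (6) and $\Psi\ge q$,

$$f(x)-g(x)\ge-\tfrac76\delta^2-2\zeta-2\varepsilon(1-y)+\tfrac18(1-y)^2\ge-0.21\varepsilon-8\varepsilon^2\ge-\varepsilon/4.\qquad\square$$

## 4. The Bounds

THEOREM 1. *Let $n\ge3$ and $0<\varepsilon\le(48n)^{-2}$, and let ties be broken by a fixed linear order on the simplex $D$ of Section 2. There are a function $f$ satisfying Lemma 3(a) and a quadratic function $g$ with Hessian $2I$ for which (OA), started with $t_0=-4$, generates a polyhedron having at least $cN(\varepsilon)$ vertices $(x,t)$ with*

$$t-g(x)<F^*-\varepsilon. \tag{10}$$

*Proof.* Take $f$ and $g$ from Section 3. The value $t_0$ is admissible, since $f\ge\ell_1\ge-3$ on $D$.

We show by induction that the first $K$ cuts of (OA) are $\ell_1,\dots,\ell_K$. The first iterate maximizes $g$ on $D$. Since $\max_\Sigma q=1-2w>2\varepsilon$, formula (6) shows that all maximizers have $y=1$.

Suppose that $1\le k<K$ and that $\ell_1,\dots,\ell_k$ have been generated. By (5) and (6), every point $(yu,y,t)\in P_k$ satisfies

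$$t-g(yu,y)\ge y\,(m_k-q)(u)-(1-y)(2\varepsilon+\zeta).$$

On the facet $y=1$, the least value of the left side is $\min_\Sigma(m_k-q)<-4\varepsilon$. For $y<1$ the right side is strictly larger than this value.

Hence, for every $0\le k<K$, the method selects $x^{k+1}=(u^{k+1},1)$ and finds $\beta_k<-4\varepsilon$. Since $\alpha_k\ge F^*\ge-\varepsilon/4$, it does not stop. By Lemma 3(b), its next cut is $\ell_{k+1}$.

For a transversal, consider the face of $P_K$ on which all its cuts are tight. This face is compact, and by Lemma 2(b) it contains a point with $y\le\zeta$. It therefore has a vertex with $y\le\zeta$. By Lemma 2(a), at most $n+1$ cuts are tight at that vertex, so it belongs to at most $2^{n+1}$ transversals. By Lemma 1 and (2), the number of vertices obtained is at least

$$2^{-n-1}\prod_{j\in J}|A_j|\ge cN(\varepsilon).$$

At each of them, (5) gives $t\le3\zeta$ and (6) gives $g\ge2\varepsilon-4\zeta$. Thus $t-g\le-2\varepsilon+7\zeta<F^*-\varepsilon$. □

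REMARK. By (10), even an optimal incumbent does not allow these vertices to be discarded by value. The order for ties is needed only to keep $g$ exactly quadratic. One may instead add smooth bumps to $g$ at $x^1,\dots,x^K$, with small disjoint supports and sufficiently small decreasing heights. Each of the first $K$ minimizers then becomes unique.

Since $g$ is explicit in Theorem 1, one might hope to solve (1) without listing the vertices. This is impossible in general when $g$ is accessible only through evaluations, as it is in the prismatic algorithm.

THEOREM 2. *Let $n\ge3$ and $0<8\varepsilon\le(48n)^{-2}$, with $D$ and $t_0$ as in Section 2. There is a polyhedral convex function $f$ with Lipschitz constant at most $4$ such that the following hold for the problem with $g=f$.*

(a) *Starting from $P_0$, cut off vertices with $t<f(x)$, in any order and with any subgradients. Once $\beta_k\ge-\varepsilon$, the polyhedron $P_k$ has at least $cN(\varepsilon)$ vertices.*

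(b) *Suppose that a deterministic implementation of (OA) learns about $g$ only through values and subgradients at points of $D$, and solves (1) correctly for every convex $5$-Lipschitz $g$. Then it evaluates $g=f$ at no fewer than $cN(\varepsilon)$ points.*

*Proof.* Carry out Section 3 with $8\varepsilon$ in place of $\varepsilon$, and put $f=\max_{k\le K}\ell_k$. All slopes have norm at most $\sqrt2(7/3+2\zeta)<4$. By the preceding proof, the epigraph of $f$ over $D$ has at least $cN(\varepsilon)$ vertices. By (8) and Lemma 1, $\ell_k$ exceeds every other piece at $x^k$ by at least $2\varepsilon$.

Perturb the constant terms of the pieces slightly, so that these margins remain greater than $\varepsilon$. A sufficiently small perturbation does not reduce the number of vertices. Indeed, each old vertex uniquely minimizes a function $t-\langle s,x\rangle$, and the perturbed epigraph has a minimizing vertex nearby.

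We choose the perturbation generically, in the following sense. For each set $B$ of pieces and each vertex $(x,t)$ of the polyhedron cut from $P_0$ by $B$, no two pieces outside $B$ agree at $x$. This excludes only finitely many hyperplanes. The reason is that the solution of a nonsingular system defining such a vertex depends affinely on the constants in $B$, and on no other constants.

Consequently, at any such vertex with $t<f(x)$, exactly one piece of $f$ is active. By induction, every cut is a piece. If the piece $\ell_i$ is missing from $P_k$, evaluation at $x^i$ gives $\beta_k<-\varepsilon$. Hence $\beta_k\ge-\varepsilon$ only when $P_k$ is the epigraph of $f$ over $D$. This proves (a).

For (b), note that $\alpha_k=0$ throughout. The last polyhedron is therefore this epigraph, and the last bound is $0$. Suppose that it has a vertex $(v,f(v))$ such that $g$ was never evaluated at $v$.

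There is an affine function $\ell$ with $\ell(v)=f(v)$ and $\ell<f$ on $D\setminus\{v\}$. After taking a convex combination with a piece active at $v$, we may assume $\|\nabla\ell\|\le5$. For small $\theta>0$, the function $\hat g=\max\{f,\ell+\theta\}$ agrees with $f$ near every point evaluated. The implementation can therefore receive the same answers for $\hat g$, and again reports the bound $0$. The correct value is $-\theta$, a contradiction. □

The following upper bounds are routine. We include them to make the comparison precise.

THEOREM 3. *Let $D$ be a simplex, let the subgradients of $f$ on $D$ have norm at most $L$, and let $g$ be convex.*

(a) *(OA) makes $O(\varepsilon^{-n/2})$ cuts, and each $P_k$ has $O(\varepsilon^{-n\lceil n/2\rceil/2})$ vertices.*

(b) *Start the prismatic algorithm from the simplex $D$ and stop it when $\alpha_k-\beta_k\le\varepsilon$. Use a bisection rule whose simplices of generation $i$ have diameter $O(2^{-i/n})$, such as that of Maubach (1995). Then $O(\varepsilon^{-n})$ linear programs are solved. If $\nabla f$ is Lipschitz, their number is $O(\varepsilon^{-n/2})$.*

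*The constants depend only on $D$, $L$, the rule and, in the last case, the Lipschitz constant of $\nabla f$.*

*Proof.* Call a cut *deep* if it is made at a point $(x,t)$ of the current polyhedron with $f(x)-t>\varepsilon/2$. Two deep cuts, made at $x,x'$ with slopes $s,s'$, satisfy $\langle s-s',x-x'\rangle>\varepsilon/2$. Therefore

$$\|(x+s)-(x'+s')\|^2>2\varepsilon.$$

The points $x+s$ lie in a bounded set, so there are $O(\varepsilon^{-n/2})$ deep cuts. This is a version of the packing argument of Dudley (1974).

Every cut of (OA) is deep. By the upper bound theorem of McMullen (1970), a polyhedron in $\mathbb R^{n+1}$ with $m$ facets has $O(m^{\lceil n/2\rceil})$ vertices. This proves (a).

For (b), let $f_S,g_S$ be the affine interpolants of $f,g$ at the vertices of a simplex $S$. The linear program of Horst *et al.* (1991) is equivalent to

$$\min\{t-g_S(x):x\in S,\ (x,t)\in P_k\}. \tag{11}$$

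An iteration selects a simplex with least stored bound. It cuts off the solution of (11) if that is infeasible, bisects the simplex, and bounds both children.

Call $S$ *small* if $f_S-f\le\varepsilon/2$ on $S$. This holds when its diameter is below a constant times $\varepsilon$, or a constant times $\sqrt\varepsilon$ in the smooth case. The bisection tree thus contains $O(\varepsilon^{-n})$, respectively $O(\varepsilon^{-n/2})$, simplices which are not small.

Suppose that a small $S$ is selected and no deep cut is made. Since the vertices of $S$ are feasible, the solution of (11) satisfies

$$t-g_S(x)\ge f_S(x)-g_S(x)-\varepsilon\ge\alpha_k-\varepsilon.$$

On a child $S'$ we have $g_{S'}\le g_S$. Its bound is therefore within $\varepsilon$ of the incumbent, and it is not selected before termination.

Apart from the initial ones, every selected simplex is thus a child of a simplex which was not small or which produced a deep cut. Each iteration solves three linear programs, and (b) follows. □

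## 5. Illustrative Examples

EXAMPLE 1. For $n=5$ the levels are $2$ and $4$. They receive at least $c\varepsilon^{-1}$ and $c\varepsilon^{-2}$ cuts, which produce $c\varepsilon^{-3}$ vertices. This is the first dimension in which the lower bound exceeds the number of linear programs in Theorem 3. For uniformly smooth $f$, the worst-case exponents of $1/\varepsilon$ are bounded as follows.

| $n$ | Prismatic linear programs, at most | Vertices of (OA), at least | Vertices of one $P_k$, at most |
|---|---|---|---|
| 5 | 2.5 | 3 | 7.5 |
| 10 | 5 | 12.5 | 25 |
| 20 | 10 | 50 | 100 |

Each linear program has $O(\varepsilon^{-n/2})$ constraints and can be solved in linear time in fixed dimension (Megiddo (1984)). Counting evaluations at unit cost, the prismatic algorithm therefore uses $O(\varepsilon^{-n})$ arithmetic operations. For $n\ge9$, this is of smaller order than the number of vertices in Theorem 1.

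EXAMPLE 2. Dudley (1974) approximates a convex body to accuracy $O(\varepsilon)$ by taking a net of mesh about $\sqrt\varepsilon$ on a surrounding sphere. Each net point is projected onto the body and contributes the supporting halfspace normal to the direction of projection.

With the functions of Section 3, let

$$Q=\{(x,t):x\in[-2,2]^n,\ \max_{k\le K}\ell_k(x)\le t\le T\},$$

where $T$ is a sufficiently large constant depending on $n$. The transversal count in Theorem 1 shows that $Q$ has at least $cN(\varepsilon)$ vertices. By (8), (9) and Lemma 1, $\ell_k$ is the largest piece within distance $\sqrt\varepsilon/24$ of $x^k$. Thus every facet of $Q$ contains an $n$-dimensional ball of this radius.

Take a sphere at distance at least $1$ from $Q$, and any net of mesh less than $\sqrt\varepsilon/24$. The outward normal ray from the centre of each ball meets the sphere, and the net point closest to this intersection projects into the ball. Every facet is therefore recovered, and the construction returns $Q$ itself.

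Hence Dudley's polytope in $\mathbb R^{n+1}$ can have $cN(\varepsilon)$ vertices for every such net, although an approximating polytope with $O(\varepsilon^{-n/2})$ faces in total exists (Arya *et al.* (2022)).
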